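# A short proof for the losses of calibrated anomaly detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated anomaly detection asks for an estimate of a density only where that density is small. Menon and Williamson [2018] proved that truncating the weight of a strictly proper composite loss yields such an estimate. Their proof rests on a theorem about the quasi-convexity of conditional risks. We give a proof from two one-line identities, which invokes strict properness once, at the *capped* density, and cites no external result. The same idea proves their results on partially capped losses and on quantile control. For the latter, it also identifies the learned density threshold, which is the same for every base loss.

## 1 Calibrated anomaly detection

Given a distribution with density $p$, call an instance $x$ anomalous if $p(x)$ is below a level $\alpha$. Steinwart et al. [2005] showed that such instances can be found by classifying the data against a background measure. To say *how* anomalous an instance is, one also wants the value of $p(x)$ whenever $p(x)<\alpha$.

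The central result of Menon and Williamson [2018] (henceforth MW) is their Proposition 4, which supplies losses for this task. One writes a strictly proper composite loss as a mixture of cost-sensitive losses, and discards the costs corresponding to levels above $\alpha$. The result says that this amounts to capping the score, and that risk minimisers then recover $p$ below $\alpha$.

To find these minimisers, MW study the shape of the conditional risk as a function of the score. We use instead that it is affine in the *density*, so that the cap can be moved onto the density. This gives:

(**C1**) a short, self-contained proof of MW's Proposition 4, with no smoothness or convexity assumptions (§3.1);

(**C2**) a similar proof of their Proposition 6, on partially capped losses (§3.2);

(**C3**) a sharper form of their Proposition 9, on quantile control, which gives the joint minimiser explicitly (§4).

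| Route to MW's Proposition 4 | Auxiliary result needed to identify the minimisers |
|---|---|
| MW's proof | Strict quasi-convexity of the conditional risk [Reid and Williamson, 2010] |
| Via order sensitivity [Nau, 1985] | The same property, derived along paths of mixtures |
| Via mixtures [Schervish, 1989] | An integral formula for the regret, and positivity of the weight on every interval |
| Ours | None |

Table 1: Routes to the main theorem; see §5. All four also use the standard reduction to pointwise minimisation.

## 2 Background on proper losses

Let $P$ be a probability distribution on $\mathcal X$ with density $p$ with respect to a $\sigma$-finite measure $\mu$. We write $a\wedge b=\min(a,b)$ and $[a]_+=\max(a,0)$, and $[\![\cdot]\!]$ for an indicator.

**Risks**. A loss is a Borel function $\ell\colon\{\pm1\}\times V\to\mathbb R$, where $V$ is an interval of scores; MW take $V=\mathbb R$. Write $\ell_\pm=\ell(\pm1,\cdot)$. A measurable scorer $f\colon\mathcal X\to V$ is *admissible* if $\ell_+(f)$ is $P$-integrable and $\ell_-(f)$ is $\mu$-integrable. Its risk is
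$$R(f;\ell)\doteq\mathbb E_{\mathsf X\sim P}\,\ell_+(f(\mathsf X))+\int\ell_-(f)\,\mathrm d\mu=\int L(p,f)\,\mathrm d\mu,\qquad L(z,v)\doteq z\,\ell_+(v)+\ell_-(v).\tag{1}$$
We call $L$ the *conditional risk*. As in MW, minimisation is over admissible scorers.

**Strict properness**. A *link* is an increasing bijection $\Psi\colon(0,1)\to V$. A loss is *strictly proper composite* with link $\Psi$ if $\Psi(\theta)$ uniquely minimises $\theta\ell_++(1-\theta)\ell_-$ for each $\theta\in(0,1)$. Put $\psi(z)\doteq\Psi(z/(1+z))$, which MW denote by $\Psi_{\rm rat}$. After rescaling, the definition reads
$$(\forall z>0)\quad\psi(z)\text{ is the unique minimiser of }L(z,\cdot).\tag{2}$$
Since $\psi(0)$ is undefined, we take $p>0$, as do MW's proofs.

**Weights**. The cost-sensitive loss with cost $c\in(0,1)$ charges $(1-c)[\![v<\Psi(c)]\!]$ on label $+1$, and $c[\![v\ge\Psi(c)]\!]$ on label $-1$. A loss has *weight* $w$, a non-negative measure on $(0,1)$, if it is the $w$-mixture of these losses. We require this only of differences:
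$$\ell(y,v)-\ell(y,v')=\int\big(c-[\![y=+1]\!]\big)\big([\![v\ge\Psi(c)]\!]-[\![v'\ge\Psi(c)]\!]\big)\,w(\mathrm dc).\tag{3}$$
This form also covers weights for which the mixture itself diverges. It determines each $\ell(y,\cdot)$ up to a constant. Since $c-1<0$, it makes $\ell_+$ non-increasing.

Appendix B treats zeros of $p$, scores outside the range of the link, and MW's convention for ties.

## 3 Losses for partial density estimation

Fix $\alpha>0$, and put $c_\alpha\doteq\alpha/(1+\alpha)$ and $\rho_\alpha\doteq\psi(\alpha)=\Psi(c_\alpha)$. Full proofs are in Appendix A.

### 3.1 Capped losses

The main theorem is as follows.

**Theorem 1** (MW, Proposition 4)**:** *Let $\ell$ be strictly proper composite with link $\Psi$ and weight $w$. Let $\bar\ell$ have the same link, and weight $\bar w(\mathrm dc)=[\![c\le c_\alpha]\!]\,w(\mathrm dc)$. Then, up to an additive constant for each label,*
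$$\bar\ell(y,v)=\ell(y,v\wedge\rho_\alpha).\tag{4}$$
*An admissible $f^*$ minimises $R(\cdot;\bar\ell)$ if and only if, for $\mu$-almost every $x$,*
$$p(x)<\alpha\implies f^*(x)=\psi(p(x)),\qquad p(x)\ge\alpha\implies f^*(x)\ge\psi(\alpha).\tag{5}$$

Each half of the theorem comes from one identity:
$$[\![v\wedge\rho_\alpha\ge\Psi(c)]\!]=[\![c\le c_\alpha]\!]\cdot[\![v\ge\Psi(c)]\!],\tag{6}$$
$$L(z,s)=L(z\wedge\alpha,s)+[z-\alpha]_+\cdot\ell_+(s).\tag{7}$$
The first says that capping the score truncates the weight. The second splits the density into a capped part and an excess. By (2), the capped part asks for the score $\psi(z\wedge\alpha)$. The excess asks only for a high score, and whenever there is an excess, $\psi(z\wedge\alpha)$ is already the highest score the cap allows.

---

**Example 2:** The LSIF loss [Kanamori et al., 2009] has $\ell_+(v)=-v$, $\ell_-(v)=v^2/2$ and $\psi(z)=z$. Up to a term free of $v$, (7) becomes
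$$L(z,v\wedge\alpha)=\tfrac12\,(v\wedge\alpha-z\wedge\alpha)^2+[z-\alpha]_+\cdot[\alpha-v]_+.$$
The right side is non-negative, and vanishes exactly when $v\wedge\alpha=z\wedge\alpha$.

---

### 3.2 Partially capped losses

Capping $\ell_-$ destroys convexity, so MW also consider capping only the loss on positives:
$$\tilde\ell(+1,v)\doteq\ell_+(v\wedge\rho_\alpha),\qquad\tilde\ell(-1,v)\doteq\ell_-(v).$$

**Proposition 3** (MW, Proposition 6)**:** *Let $\ell$ be strictly proper composite. An admissible $f^*$ minimises $R(\cdot;\tilde\ell)$ if and only if $f^*=\psi(p\wedge\alpha)$ $\mu$-almost everywhere.*

The case corresponding to the LSIF loss is due to Vert and Vert [2006]. Our proof again replaces $z$ by $m=z\wedge\alpha$, this time through the inequality
$$z\cdot[t]_+\ge m\cdot t\qquad(0\le m\le z,\ t\in\mathbb R).\tag{8}$$

---

**Remark 4:** These arguments also apply where quasi-convexity fails. Take the LSIF loss on all of $\mathbb R$, and add $3$ to $\ell_-$ at the single score $-1$. Then $L(1,\cdot)$ takes the values $4$, $4.5$ and $0$ at $-2$, $-1$ and $0$, so it is not quasi-convex. But (2) still holds and $\ell_+$ is still decreasing, so our proofs identify the minimisers of both capped versions of this loss (see Appendix B).

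---

## 4 Quantile control via the capped density

To learn the threshold together with the scorer, MW fix $q\in(0,1)$ and minimise
$$R_q(f,\rho)\doteq\mathbb E_{\mathsf X\sim P}\big[\ell_+(f(\mathsf X))-\ell_+(\rho)\big]_++\int\ell_-(f)\,\mathrm d\mu+q\cdot\ell_+(\rho).$$
The minimum is over pairs for which both integrals converge absolutely. They show that the optimal $\rho$ is a quantile of the scores, using the consistency of generalised pinball losses [Ehm et al., 2016]. Inequality (8) gives the minimiser itself.

**Proposition 5:** *Let $\ell$ be strictly proper composite and $q\in(0,1)$. There is a unique $\alpha^*>0$ with*
$$\int(p\wedge\alpha^*)\,\mathrm d\mu=q.\tag{9}$$
*If $(f^*,\rho^*)$ minimises $R_q$, then $\rho^*=\psi(\alpha^*)$, and $f^*=\psi(p\wedge\alpha^*)$ $\mu$-almost everywhere. In particular, $\rho^*$ is a $q$th quantile of $f^*(\mathsf X)$ for $\mathsf X\sim P$.*

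The last sentence is MW's Proposition 9. Their Appendix C derives an equation equivalent to (9) by differentiation, for the LSIF loss and a probability measure $\mu$. Proposition 5 removes both restrictions.

---

**Example 6:** For $p(x)=2x$ on $(0,1]$, equation (9) reads $\alpha^*-(\alpha^*)^2/4=q$, so $\alpha^*=2(1-\sqrt{1-q})$. MW find this value for the LSIF loss in their Example 15. It is the same for the logistic loss, and for every other base loss.

---

## 5 Relation to existing arguments

We know of no published proof of Theorem 1 other than MW's. They obtain (4) by splitting and evaluating an integral for each label (their Lemma 14). For (5), they cite strict quasi-convexity of the conditional risk from Reid and Williamson [2010], and examine the capped curve according to where the uncapped minimiser lies. The analysis is then repeated for partially capped losses.

Two other proofs can be assembled from the literature on scoring rules. The first derives quasi-convexity, there called *order sensitivity*, by applying properness at pairs of points on a path of mixtures [Nau, 1985, Proposition 3], [Fissler and Ziegel, 2019]. This is the argument closest to ours, since it too uses linearity of the risk in the distribution. It ranks suboptimal scores against one another, which Theorem 1 does not require. Identity (7) skips that step, and uses properness at the single density $z\wedge\alpha$.

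The second writes the regret as an integral of cost-sensitive regrets [Schervish, 1989, Ehm et al., 2016]. Identifying all minimisers then requires the further fact that strict properness forces $w$ to charge every open interval [Buja et al., 2005]. Our proof uses only $w\ge0$.

Several of our ingredients have precedents. Restricting a mixing measure to a region of interest is studied by Taggart [2022]. Identity (6) is the binary analogue of the correspondence between threshold weights and transformed forecasts [Allen et al., 2023]. Inequality (8) is the weak duality behind the box constraints of the one-class SVM [Schölkopf et al., 2001], and behind the variational formula for conditional value-at-risk [Rockafellar and Uryasev, 2000]. Lemmas 7 and 8 below are folklore. Our contribution is to choose the capped density as the point of comparison, for a general proper loss.

## 6 Concluding remarks

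The Bayes-optimal scorers for MW's capped, partially capped and quantile-controlled objectives all follow from strict properness at $p\wedge\alpha$. From this viewpoint, the control parameter $q$ is the mass of the capped density. This explains why the quantile control is only implicit: by (9), the fraction of instances declared anomalous is
$$P(p<\alpha^*)=q-\alpha^*\cdot\mu(p\ge\alpha^*).$$

## A Proofs

### A.1 Helper results

The first lemma is the usual reduction to pointwise minimisation, which MW use without proof.

**Lemma 7:** *Let $\ell$ be any loss, and let $f^*$ minimise $R(\cdot;\ell)$. If a measurable scorer $g$ satisfies $L(p,g)\le L(p,f^*)$ everywhere, then equality holds $\mu$-almost everywhere.*

*Proof.* Choose sets $E_n\uparrow\mathcal X$ of finite $\mu$-measure, on each of which $\ell_\pm(g)$ are bounded. The scorer $f_n$ equal to $g$ on $E_n$ and to $f^*$ elsewhere is admissible. Hence
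$$0\ge R(f^*;\ell)-R(f_n;\ell)=\int_{E_n}\big(L(p,f^*)-L(p,g)\big)\,\mathrm d\mu.$$
The integrand is non-negative, so it vanishes almost everywhere on every $E_n$. $\square$

Consequently, if some measurable $g$ minimises the conditional risk at every point, then an admissible scorer minimises the risk exactly when it minimises the conditional risk almost everywhere. Necessity is the lemma, and sufficiency follows by integration.

The second lemma is not needed for Theorem 1. It lets us prove the other results without assuming a weight representation.

**Lemma 8:** *If $\ell$ is strictly proper composite, then $\ell_+$ is strictly decreasing and $\ell_-$ is strictly increasing.*

*Proof.* Let $0<z<z'$ and $d_\pm=\ell_\pm(\psi(z'))-\ell_\pm(\psi(z))$. By (2), $z'd_++d_-<0<zd_++d_-$. Thus $d_+<0$, and then $d_->-zd_+>0$. $\square$

### A.2 Results in the body

*Proof of Theorem 1.* Identity (6) holds because $\rho_\alpha\ge\Psi(c)$ if and only if $c\le c_\alpha$. Apply (3) to the scores $v\wedge\rho_\alpha$ and $v'\wedge\rho_\alpha$, and substitute (6). This shows that $(y,v)\mapsto\ell(y,v\wedge\rho_\alpha)$ has weight $\bar w$, which is (4).

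Now fix $z>0$ and let $m=z\wedge\alpha$. With $s=v\wedge\rho_\alpha$, the conditional risk of $\bar\ell$ is, up to a term free of $v$,
$$L(z,s)=L(m,s)+[z-\alpha]_+\cdot\ell_+(s).$$
Over $s\le\rho_\alpha$, the first term has the unique minimiser $\psi(m)$, by (2). The second term is also minimised there: it is zero unless $z>\alpha$, in which case $\psi(m)=\rho_\alpha$ and $\ell_+$ is non-increasing. So $v$ is optimal if and only if $v\wedge\rho_\alpha=\psi(m)$.

By Lemma 7 with $g=\psi(p\wedge\alpha)$, an admissible $f^*$ is therefore a minimiser if and only if $f^*\wedge\rho_\alpha=\psi(p\wedge\alpha)$ almost everywhere. This is (5). $\square$

*Proof of Proposition 3.* For $z>0$ and $v,\rho\in V$, let $m=z\wedge\alpha$ and
$$J(z,v,\rho)\doteq z\,[\ell_+(v)-\ell_+(\rho)]_++m\,\ell_+(\rho)+\ell_-(v).$$
By (8) and then (2),
$$J(z,v,\rho)\ \ge\ L(m,v)\ \ge\ L(m,\psi(m))\ =\ J(z,\psi(m),\rho_\alpha),\tag{10}$$
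and the second inequality is strict unless $v=\psi(m)$. For the final equality, note that $t=\ell_+(\psi(m))-\ell_+(\rho_\alpha)$ is non-negative by Lemma 8, and is zero if $m\ne z$. Hence $z[t]_+=mt$.

Since $\ell_+$ is decreasing, $\ell_+(v\wedge\rho_\alpha)=\ell_+(\rho_\alpha)+[\ell_+(v)-\ell_+(\rho_\alpha)]_+$. So the conditional risk of $\tilde\ell$ equals $J(z,v,\rho_\alpha)$ up to a term free of $v$. By (10), its unique minimiser is $\psi(m)$. Now apply Lemma 7. $\square$

*Proof of Proposition 5.* By dominated convergence, $M(\alpha)=\int(p\wedge\alpha)\,\mathrm d\mu$ is continuous, with limits $0$ and $1$ at $0$ and $\infty$. If $M(\alpha)<1$, then $\mu(p>\alpha)>0$, so $M(\alpha')>M(\alpha)$ for all $\alpha'>\alpha$. Thus (9) has a unique solution, and $\mu(p>\alpha^*)>0$.

Take $\alpha=\alpha^*$ and $g=\psi(p\wedge\alpha)$. By (9),
$$R_q(f,\rho)=\int J(p,f,\rho)\,\mathrm d\mu.$$
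By (10), the gap $\Delta\doteq J(p,f^*,\rho^*)-J(p,g,\rho_\alpha)$ is non-negative. With $E_n$ and $f_n$ constructed as in Lemma 7, optimality gives
$$0\ge R_q(f^*,\rho^*)-R_q(f_n,\rho_\alpha)\ge\int_{E_n}\Delta\,\mathrm d\mu-2\,|\ell_+(\rho^*)-\ell_+(\rho_\alpha)|\cdot P(\mathcal X\setminus E_n).$$
Here we used $|J(z,v,\rho)-J(z,v,\rho')|\le2z\,|\ell_+(\rho)-\ell_+(\rho')|$ outside $E_n$. Letting $n\to\infty$ shows that $\Delta=0$ almost everywhere.

Both inequalities in (10) are therefore tight at $(p,f^*,\rho^*)$, almost everywhere. Tightness of the second gives $f^*=g$. On the non-null set $\{p>\alpha\}$ we have $0<m<z$, and there (8) is tight only for $t=0$. Since $g=\rho_\alpha$ on that set, $\ell_+(\rho_\alpha)=\ell_+(\rho^*)$. Lemma 8 gives $\rho^*=\rho_\alpha$.

Finally,
$$P(f^*<\rho^*)=\int_{\{p<\alpha\}}p\,\mathrm d\mu\ \le\ q\ \le\ 1=P(f^*\le\rho^*),$$
so $\rho^*$ is a $q$th quantile of $f^*(\mathsf X)$. $\square$

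## B On the conventions

We check that the conventions of §2 lose nothing relative to MW's statements.

**Orientation of the link**. MW tacitly take the link to be increasing, as they treat $\ell_+$ as decreasing. A decreasing link is handled by negating the scores. This turns the cap on scores into a floor, and reverses the last inequality in (5).

**Ties**. MW's cost-sensitive loss charges $c[\![v>\Psi(c)]\!]$ on label $-1$, while we follow Reid and Williamson [2010] in using $\ge$. The two mixtures can differ only if $w$ has an atom. Under MW's convention, properness rules out atoms. Indeed, for $0<c_0<u<1$, comparing the scores $\Psi(u)$ and $\Psi(c_0)$ at $\theta=u$ gives
$$(1-u)\int_{[c_0,u)}c\,w(\mathrm dc)\ \le\ u\int_{(c_0,u]}(1-c)\,w(\mathrm dc).$$
Both sides are finite because the loss is real-valued. Letting $u\downarrow c_0$ gives $w(\{c_0\})=0$. Thus Theorem 1 covers MW's convention, and under ours it allows atoms as well.

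**Zeros of the density**. For a bijective link, a minimiser can exist only if $p>0$ almost everywhere. To see this, let $f^*$ minimise the risk of $\bar\ell$ or $\tilde\ell$. On $\{p=0\}$, replace it by the smaller score $\psi\big(\tfrac12\psi^{-1}(f^*\wedge\rho_\alpha)\big)$. By Lemma 8, this strictly lowers the conditional risk there. Lemma 7, which does not assume $p>0$, then gives $\mu(p=0)=0$. The same argument applies to $R_q$ with $\rho^*$ held fixed.

**Scores outside the range of the link**. In their examples, MW use the LSIF loss on all of $\mathbb R$, although its link has range $(0,\infty)$. There (4) serves as the definition of $\bar\ell$. Our arguments about minimisers use only three facts: property (2), that $\psi$ is strictly increasing, and that $\ell_+$ is strictly decreasing. They apply unchanged to any loss with these properties, whether or not $\psi$ is onto. They also allow $p$ to vanish whenever the first two properties extend to $z=0$. All of this holds for the LSIF loss on $\mathbb R$ with $\psi(0)=0$, and for the loss of Remark 4.
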